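\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\obs}{h^{\mathrm{obs}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Smoothed NPMLEs in Poisson mixtures: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lim and Han proved that the nonparametric maximum likelihood estimator of a Poisson mixing distribution has a nearly root-$n$ rate in the Gaussian-smoothed optimal transport (GOT) distance. We give a one-page proof. It rests on an exact identity: two mixing distributions are at the same weighted $L^2$ distance after Gaussian smoothing as after Poisson sampling. The proof covers general minimum-distance estimators and improves the rate. A separate lower bound shows that the new threshold on the smoothing variance is optimal.
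\end{abstract}

\section{Introduction and main results}\label{sec:intro}

The mixing distribution of a nonparametric Poisson mixture is hard to estimate, but its convolution with a Gaussian can be estimated almost as fast as a single parameter. This note gives an elementary explanation of that fact.

Let $X_1,\ldots,X_n$ be independent observations with probability mass function (PMF)
\begin{align}\label{eq:model}
h_Q(x)=\int_0^{\theta_\ast}\Pois(x;\theta)\dd Q(\theta),\qquad \Pois(x;\theta)=e^{-\theta}\frac{\theta^x}{x!},\qquad x=0,1,2,\ldots.
\end{align}
The bound $\theta_\ast>0$ is given, and the distribution $Q$ on $[0,\theta_\ast]$ is to be estimated. The nonparametric maximum likelihood estimator (NPMLE) $\hat Q_{\rm MLE}$ maximizes $\sum_i\log h_{\tilde Q}(X_i)$ among distributions $\tilde Q$ on $[0,\theta_\ast]$.

In the Wasserstein distance $W_1$, the minimax rate is only $\log\log n/\log n$ \citep{Miao24}. The picture changes under the GOT distance of \citet{Goldfeld20},
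\[
W_1^\sigma(Q,Q')=W_1\big(Q\ast\cN(0,\sigma^2),\,Q'\ast\cN(0,\sigma^2)\big),\qquad \sigma>0\text{ fixed}.
\]
For this loss, \citet{Han23} bounded the risk of the NPMLE by $n^{-1/10+o(1)}$, using polynomial approximation. \citet{Teh23} reached $n^{-1/4+o(1)}$ through a complex-analytic comparison of Poisson and Gaussian mixtures in total variation. The best result we know of is that of \citet[Theorem 1.1]{Lim24}:
\begin{align}\label{eq:LH}
\sup_Q\E W_1^\sigma(Q,\hat Q_{\rm MLE})=
\begin{cases}
O\big(n^{-1/2+c/\log\log n}\,{\rm Polylog}(n)\big), & \sigma^2<4\theta_\ast,\\
O\big(n^{-1/2}\,{\rm Polylog}(n)\big), & \sigma^2\ge 4\theta_\ast,
\end{cases}
\end{align}
where $c=8\log(4\theta_\ast/\sigma^2)$. Their proof approximates each smoothed Lipschitz function by a finite combination of Poisson probabilities, and bounds the coefficients and the remainder with Hermite polynomials. It then derives a tail inequality for the empirical chi-square divergence and integrates it.

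We prove the following stronger statement without these tools.

\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}, with $c_0=\frac12\log(\theta_\ast/\sigma^2)$,
\begin{align*}
\sup_{Q\text{ on }[0,\theta_\ast]}\E W_1^\sigma(Q,\hat Q_{\rm MLE})=
\begin{cases}
O\big(n^{-1/2+(c_0+o(1))/\log\log n}\big), & \sigma^2<\theta_\ast,\\[2pt]
O\big(n^{-1/2}\sqrt{\log n/\log\log n}\,\big), & \sigma^2\ge\theta_\ast.
\end{cases}
\end{align*}
\end{theorem}

Since $c_0<c$, and $c>0$ when $\sigma^2<4\theta_\ast$, this implies \eqref{eq:LH} for every $\sigma$ and $\theta_\ast$. The idea is to take $\cN(\sigma^2,\sigma^2)$ and $\Pois(\sigma^2)$ as reference distributions. If $\varphi(\cdot\,;\theta)$ is the density of $\cN(\theta,\sigma^2)$ and $g_Q$ is that of $Q\ast\cN(0,\sigma^2)$, then
\begin{align}\label{eq:identity}
\int_{\mathbb R}\frac{\{g_Q(y)-g_{Q'}(y)\}^2}{\varphi(y;\sigma^2)}\dd y
=\sum_{x\ge0}\frac{\{h_Q(x)-h_{Q'}(x)\}^2}{\Pois(x;\sigma^2)}.
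\end{align}
The left side controls the GOT distance by the Cauchy--Schwarz inequality. The right side involves only the PMFs, which the NPMLE estimates well. Nothing has to be approximated.

Each side of \eqref{eq:identity} is familiar from lower-bound arguments. The two product formulas behind it are known \citep[Section 5]{Derumigny23}, and integrating them against mixing distributions is the second-moment method of \citet{Ingster03}; see \citet{Wu20} and \citet{YHan21} for the equivalent Hermite and Charlier expansions. What we add is to equate the two sides and use the equality for an upper bound, which we have not seen done in this problem. The plan of combining a deterministic comparison with a density estimation bound is due to \citet{Teh23}, whose result already has a threshold at $\sigma^2=\theta_\ast$. Passing to the Hellinger distance by means of $h_Q(x)\le\theta_\ast^x/x!$ is an idea of \citet{Lim24}. Our bound on the Hellinger risk is a variant of the truncation argument of \citet[Theorem 2]{Jana22}, and is proved here in full.

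Section \ref{sec:models} recalls minimum-distance estimators. Section \ref{sec:theory} states the bound for them, together with a lower bound that is not needed for Theorem \ref{thm:main}. Section \ref{sec:proofs} contains the proofs.

\paragraph{Notation.}
We write $\cP$ for the set of distributions on $[0,\theta_\ast]$ and $\delta_\theta$ for the point mass at $\theta$. For PMFs $p,q$ on the nonnegative integers, let
\[
H^2(p,q)=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2,\qquad
\chi^2(p\Vert q)=\sum_x\frac{\{p(x)-q(x)\}^2}{q(x)},
\]
and $\KL(p\Vert q)=\sum_{x:\,p(x)>0}p(x)\log\{p(x)/q(x)\}$. We use the convention $0/0=0$.

\section{Models and methods}\label{sec:models}

We keep the model \eqref{eq:model} and allow a wider class of estimators. Let $\obs(x)$ be the fraction of observations equal to $x$. Given a discrepancy $d$ between PMFs, a minimum-distance estimator $\hat Q_d$ is any minimizer of $d(\obs\Vert h_{\tilde Q})$ over $\tilde Q\in\cP$. We use only that it fits the data at least as well as the truth:
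\begin{align}\label{eq:basic}
d(\obs\Vert h_{\hat Q_d})\le d(\obs\Vert h_Q).
\end{align}
The choice $d=\KL$ gives the NPMLE, because $\KL(\obs\Vert h_{\tilde Q})+n^{-1}\sum_i\log h_{\tilde Q}(X_i)$ does not depend on $\tilde Q$.

\section{Theory}\label{sec:theory}

Our condition on $d$ comes from \citet{Jana22}. Up to the normalization of $H$, it is Assumption 3.2 of \citet{Lim24}.

\begin{assumption}\label{ass:d}
For some $\gamma_1,\gamma_2>0$ and all PMFs $p,q$,
\[
\gamma_1H^2(p,q)\le d(p\Vert q)\le\gamma_2\chi^2(p\Vert q).
\]
\end{assumption}

The KL divergence satisfies it with $\gamma_1=\gamma_2=1$: apply $\log u\le u-1$ to $u=\sqrt{q(x)/p(x)}$ and to $u=p(x)/q(x)$.

The upper bound holds for every sample size and has the same form for all $\sigma$.

\begin{theorem}\label{thm:upper}
Let $\rho=\max\{1,\theta_\ast/\sigma^2\}$, and let $k=k(n)$ be the least positive integer with $\theta_\ast^k/k!\le1/n$. Under \eqref{eq:model} and Assumption \ref{ass:d},
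\[
\sup_{Q\in\cP}\E W_1^\sigma(Q,\hat Q_d)\le C\sqrt{\frac{k\rho^k}{n}},
\]
where $C$ depends only on $\theta_\ast$, $\sigma$, $\gamma_1$ and $\gamma_2$.
\end{theorem}

As $k\sim\log n/\log\log n$, all these estimators attain the rates in Theorem \ref{thm:main}. This also recovers \citet[Theorem 3.3]{Lim24}, the general form of \eqref{eq:LH}.

The next result shows that the threshold $\theta_\ast$ and the constant $c_0$ cannot be improved.

\begin{theorem}\label{thm:lower}
If $\sigma^2<\theta_\ast$, then, with the infimum taken over all estimators,
\[
\inf_{\tilde Q}\sup_{Q\in\cP}\E W_1^\sigma(Q,\tilde Q)\ge n^{-1/2+(c_0-o(1))/\log\log n}.
\]
\end{theorem}

Thus the rate $n^{-1/2}\,{\rm Polylog}(n)$ is attainable if and only if $\sigma^2\ge\theta_\ast$. We do not know whether the logarithmic factor in Theorem \ref{thm:main} is needed in that range.

\section{Proofs}\label{sec:proofs}

For a finite signed measure $\nu$ on $[0,\theta_\ast]$, put
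\[
h_\nu(x)=\int\Pois(x;\theta)\dd\nu(\theta),\qquad g_\nu(y)=\int\varphi(y;\theta)\dd\nu(\theta).
\]
By Kantorovich--Rubinstein duality, $W_1^\sigma(Q,Q')$ is the supremum of $\int\ell(y)g_{Q-Q'}(y)\dd y$ over $1$-Lipschitz functions $\ell$. Subtracting a constant, we may take $\ell(\sigma^2)=0$, so that $|\ell(y)|\le|y-\sigma^2|$.

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $h=h_Q$, $\hat h=h_{\hat Q_d}$, $\nu=Q-\hat Q_d$ and $a_x=\theta_\ast^x/x!$. From \eqref{eq:model} and $(k+j)!\ge k!\,j!$,
\begin{align}\label{eq:envelope}
h(x)\le a_x,\qquad \hat h(x)\le a_x,\qquad a_{k+j}\le a_ka_j\le a_j/n\qquad(x,j\ge0).
\end{align}

\medskip\noindent\textbf{Step 1.} We pass from Gaussian to Poisson mixtures. Let $K(s,t)=e^{(s-\sigma^2)(t-\sigma^2)/\sigma^2}$. Multiplying out the densities gives
\[
\frac{\varphi(y;s)\varphi(y;t)}{\varphi(y;\sigma^2)}=K(s,t)\,\varphi(y;s+t-\sigma^2),\qquad
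\frac{\Pois(x;s)\Pois(x;t)}{\Pois(x;\sigma^2)}=K(s,t)\,\Pois(x;st/\sigma^2).
\]
Integrate the first equation over $y$, sum the second over $x$, and integrate both against $\dd\nu(s)\dd\nu(t)$. Fubini's theorem applies because $K$ is bounded on $[0,\theta_\ast]^2$, and yields \eqref{eq:identity} in the form
\begin{align}\label{eq:kernel}
\int\frac{g_\nu(y)^2}{\varphi(y;\sigma^2)}\dd y=\iint K(s,t)\dd\nu(s)\dd\nu(t)=\sum_{x\ge0}\frac{h_\nu(x)^2}{\Pois(x;\sigma^2)}.
\end{align}
By duality, the Cauchy--Schwarz inequality and $\int(y-\sigma^2)^2\varphi(y;\sigma^2)\dd y=\sigma^2$,
\begin{align}\label{eq:comparison}
W_1^\sigma(Q,\hat Q_d)^2\le\Big(\int|y-\sigma^2|\,|g_\nu(y)|\dd y\Big)^2
\le\sigma^2\sum_{x\ge0}\frac{\{h(x)-\hat h(x)\}^2}{\Pois(x;\sigma^2)}.
\end{align}

\medskip\noindent\textbf{Step 2.} We pass to the Hellinger distance. Let $u_x=\{h(x)^{1/2}-\hat h(x)^{1/2}\}^2$. By \eqref{eq:envelope}, $\{h(x)-\hat h(x)\}^2\le4a_xu_x$ and $u_{k+j}\le a_{k+j}\le a_j/n$. Moreover, $a_x/\Pois(x;\sigma^2)\le e^{\sigma^2}\rho^x$. Inserting these bounds in \eqref{eq:comparison} and splitting the sum at $x=k$, we get
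\begin{align}\label{eq:hellinger}
W_1^\sigma(Q,\hat Q_d)^2\le4\sigma^2e^{\sigma^2}\sum_{x\ge0}\rho^xu_x
\le4\sigma^2e^{\sigma^2}\rho^k\Big\{H^2(h,\hat h)+\frac{e^{\rho\theta_\ast}}{n}\Big\}.
\end{align}

\medskip\noindent\textbf{Step 3.} We bound the Hellinger risk. Let $Z_x=|\obs(x)-h(x)|/\sqrt{h(x)}$, so that $\chi^2(\obs\Vert h)=\sum_xZ_x^2$. By Assumption \ref{ass:d} and \eqref{eq:basic},
\[
H(h,\hat h)\le H(\obs,h)+H(\obs,\hat h)\le2\sqrt{d(\obs\Vert h)/\gamma_1}\le2\sqrt{\gamma_2/\gamma_1}\,\Big(\sum_xZ_x^2\Big)^{1/2}.
\]
Since $\obs(x)$ is nonnegative with mean $h(x)$ and variance at most $h(x)/n$, we have $\E Z_x^2\le1/n$ and $\E Z_x\le2\sqrt{h(x)}$. Hence, by Jensen's inequality and \eqref{eq:envelope},
\[
\E\Big(\sum_xZ_x^2\Big)^{1/2}\le\Big(\sum_{x<k}\E Z_x^2\Big)^{1/2}+\sum_{x\ge k}\E Z_x
\le\sqrt{\frac kn}+\frac2{\sqrt n}\sum_{j\ge0}\sqrt{a_j}.
\]
The last series converges by the ratio test, so $\E H(h,\hat h)\le C(\theta_\ast,\gamma_1,\gamma_2)\sqrt{k/n}$. Taking square roots and then expectations in \eqref{eq:hellinger} finishes the proof.
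\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:upper} with $d=\KL$. As $n\to\infty$ we have $k\to\infty$ and $a_k\le1/n<a_{k-1}$. Stirling's formula gives $k\log k\sim\log n$, and so $k\sim\log n/\log\log n$. If $\sigma^2\ge\theta_\ast$, then $\rho=1$ and the claim follows. Otherwise $\sqrt{k\rho^k}=e^{(c_0+o(1))k}=n^{(c_0+o(1))/\log\log n}$.
\end{proof}

The main theorem is now proved. The rest of the paper concerns only the lower bound.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use Le Cam's two-point method with matching moments, a standard approach surveyed by \citet{Wu20}. Let $n$ be large, set $m=\lfloor\log n/\log\log n\rfloor$, and take $\nu$, $\eta$ and $B$ from Lemma \ref{lem:difference}.

\medskip\noindent\textbf{Step 1.} We construct two hypotheses that the data cannot separate. We have $\log B=-m\log m+O(m)$ and $m\log m\le\log n-m\log\log\log n$. Hence $nB\to\infty$, and $\epsilon=(2nB)^{-1/2}$ is eventually at most one. The positive and negative parts $\nu^\pm$ of $\nu$ each have mass $1/2$, so
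\[
Q_0=\tfrac12\delta_{\theta_\ast}+\nu^-\qquad\text{and}\qquad Q_1=Q_0+\epsilon\nu
\]
belong to $\cP$. Because $h_{Q_0}\ge\frac12\Pois(\cdot\,;\theta_\ast)$, the lemma gives
\[
\KL(h_{Q_1}\Vert h_{Q_0})\le\chi^2(h_{Q_1}\Vert h_{Q_0})\le2\epsilon^2B=1/n.
\]
By Pinsker's inequality, the two laws of the sample are within $1/\sqrt2$ in total variation. The triangle inequality then gives, for any estimator $\tilde Q$,
\begin{align}\label{eq:lecam}
\E_{Q_0}W_1^\sigma(Q_0,\tilde Q)+\E_{Q_1}W_1^\sigma(Q_1,\tilde Q)\ge(1-1/\sqrt2)\,W_1^\sigma(Q_0,Q_1).
\end{align}

\medskip\noindent\textbf{Step 2.} We bound their GOT distance from below. Let $\omega=\sqrt m/\sigma$. The function $y\mapsto e^{\mathrm i\omega y}/\omega$ is $1$-Lipschitz, so the binomial theorem gives
\[
W_1^\sigma(Q_0,Q_1)\ge\frac\epsilon\omega e^{-\sigma^2\omega^2/2}\Big|\int e^{\mathrm i\omega\theta}\dd\nu(\theta)\Big|
=\frac\epsilon\omega e^{-m/2}\Big|\sin\frac{\omega\theta_\ast}{2m}\Big|^m.
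\]
For $z=\omega\theta_\ast/(2m)$ we have $\sin z=z\{1+O(1/m)\}$, so $|\sin z|^m$ is of the order $z^m=\eta\omega^m$. Thus, for some $c_1=c_1(\theta_\ast,\sigma)>0$,
\[
W_1^\sigma(Q_0,Q_1)^2\ge\frac{c_1\eta^2}{nBm}\Big(\frac m{e\sigma^2}\Big)^m
=\frac1n\Big(\frac{\theta_\ast}{\sigma^2}\Big)^me^{-O(\sqrt m)},
\]
by Stirling's formula. Together with \eqref{eq:lecam}, this proves the theorem.
\end{proof}

\subsection{Auxiliary lemma}

\begin{lemma}\label{lem:difference}
For an integer $m\ge1$, let $\nu=2^{-m}\sum_{j=0}^m(-1)^{m-j}\binom mj\delta_{j\theta_\ast/m}$ and $\eta=\{\theta_\ast/(2m)\}^m$. Then
\[
\sum_{x\ge0}\frac{h_\nu(x)^2}{\Pois(x;\theta_\ast)}\le B:=\frac{\eta^2m!}{\theta_\ast^m}\,e^{(1+2\theta_\ast)\sqrt m}.
\]
\end{lemma}

\begin{proof}
By the mean value theorem for finite differences, every real polynomial $f$ satisfies $\int f\dd\nu=\eta f^{(m)}(\xi)$ for some $\xi\in[0,\theta_\ast]$. The moments $\mu_j=\int(\theta-\theta_\ast)^j\dd\nu(\theta)$ therefore vanish for $j<m$, and $|\mu_{m+l}|\le\eta\,\theta_\ast^l(m+l)!/l!$ for $l\ge0$. The second equality in \eqref{eq:kernel} holds for any finite signed measure on $[0,\theta_\ast]$ and any $\sigma>0$. Using it with $\theta_\ast$ in place of $\sigma^2$ and expanding the exponential, we find
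\[
\sum_{x\ge0}\frac{h_\nu(x)^2}{\Pois(x;\theta_\ast)}=\sum_{j\ge m}\frac{\mu_j^2}{\theta_\ast^j\,j!}
\le\frac{\eta^2m!}{\theta_\ast^m}\sum_{l\ge0}\binom{m+l}{l}\frac{\theta_\ast^l}{l!}.
\]
Now use $\binom{m+l}{l}\le(1+r)^{m+l}r^{-l}$ with $r=m^{-1/2}$. The last series is then at most $(1+r)^me^{\theta_\ast(1+1/r)}\le e^{(1+2\theta_\ast)\sqrt m}$.
\end{proof}

\end{document}
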